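# Zero-Error Bandwidths and the Exact Limit of Locally Adaptive Density Estimation

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** At its usual optimal bandwidth, a nonnegative kernel estimator in $d$ dimensions has mean squared error of order $n^{-4/(d+4)}$. Zero-bias bandwidths improve on this where the density is convex, but they depend on the unknown density and need not exist elsewhere. We find the best possible rate when the local bandwidth may depend on the data in any way. It is $n^{-\gamma+o(1)}$, where $\gamma=4(1+\theta)/(d+4)$ and $\theta>0$ is the persistence exponent of a Gaussian process determined by the kernel. No bandwidth function has a smaller mean integrated squared error for any smooth density, even if it uses that density. Conversely, an explicit data-based rule matches any given estimator down to this level. For the normal kernel in the plane the limit is $n^{-19/24}$, in place of $n^{-2/3}$. On the line, the Epanechnikov kernel attains the minimax rate at every order of smoothness. In three or more dimensions no unimodal kernel does.

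**KEY WORDS:** Balloon Estimator, Bandwidth Selection, Persistence Exponent, Saturation.

## 1. INTRODUCTION

The local, or balloon, estimator of a density $f$ on $\mathbb R^d$ from a sample $X_1,\dots,X_n$ is

$$\hat f(x|h)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\tag1$$

with $h=h(x)>0$ chosen separately at each $x$. Throughout, $K$ is an even probability density that is positive near the origin, is nonincreasing along rays from the origin, and satisfies $K(u)\le C(1+|u|)^{-d-3}$. This covers the usual radial and product kernels. The letters $c$ and $C$ denote positive constants that may change from line to line.

Balancing bias against variance gives $h$ of order $n^{-1/(d+4)}$ and mean squared error (MSE) of order $n^{-4/(d+4)}$. Plug-in rules reproduce this performance (Woodroofe, 1970; Krieger and Pickands, 1981). Hall (1993) found that it can pay to leave the local bandwidth asymptotically random, although the gain is only in the constant. Faster rates have generally been sought outside the class (1), through signed kernels or through bandwidths attached to the sample points (Abramson, 1982; Terrell and Scott, 1992; Giné and Sang, 2010).

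Sain and Scott (2001) studied an exception within the class; see also Hazelton (1998). Where $f$ is strictly convex, the bias is positive for small $h$ and negative for large $h$. Some fixed bandwidth therefore has zero bias and MSE of order $n^{-1}$. Their data-based version, like that of Sain (2003), converges only at the rate $n^{-4/5}$. Devroye and Lugosi (2000) proved that no data-based rule keeps within a constant factor of the ideal bandwidth function for all densities. These results leave open how well the estimator (1) can do with a data-based bandwidth, and whether its rate can be improved at all near a mode.

We answer both questions by applying the sign-change argument to the realized error in place of the bias. With high probability it yields a bandwidth with zero error, even at a mode. The remaining samples impose a limit on every bandwidth rule, which is computed in Section 2. Section 3 gives a data-based rule that reaches the limit, Section 4 evaluates the limit for standard kernels, and Section 5 treats normal data.

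## 2. EXISTENCE OF ZERO-ERROR BANDWIDTHS

When $f$ and $K$ are both standard normal,

$$E\hat f(x|h)/f(x)=(1+h^2)^{-d/2}\exp\{|x|^2h^2/(2+2h^2)\}.$$

If $|x|^2>d$, this ratio first rises above one and then falls to zero, so a zero-bias bandwidth exists. If $|x|^2<d$, then for some $c>0$,

$$\operatorname{Bias}[\hat f(x|h)]\le-c\min(h^2,1)\quad\text{for all }h>0.\tag2$$

For general $f$ and $K$, call $x$ a *negative-bias point* if (2) holds. If $f$ is continuous there, every nonrandom bandwidth has MSE at least $cn^{-4/(d+4)}$.

Call $h$ a *zero-error bandwidth* if $\hat f(x|h)=f(x)$. Let $M_n(x)=\sup_h\hat f(x|h)$, which is positive. For $0<\tau<M_n(x)$,

$$h_\tau=\sup\{h:\hat f(x|h)>\tau\}\quad\text{is finite, and}\quad\hat f(x|h_\tau)=\tau.\tag3$$

Indeed, $h^d\hat f(x|h)$ is bounded and nondecreasing in $h$. Approaching $h_\tau$ within the set in (3) gives $\hat f(x|h_\tau)\ge\tau$, and approaching it from the right gives the reverse inequality. The smallest error that any bandwidth can produce is therefore

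$$D_n(x)=\inf_{h>0}|\hat f(x|h)-f(x)|=\{f(x)-M_n(x)\}_+.\tag4$$

The same identity holds if the infimum and supremum are both restricted to $h>h_1$.

To describe $D_n$, put $\sigma^2=\int K^2$ and $k_v(y)=K(y/v^{1/d})/(\sigma\sqrt v)$. Let $Z(t)$ be the integral of $k_{e^t}$ against white noise on $\mathbb R^d$. This is a stationary Gaussian process with unit variance and correlation

$$\rho(t)=\sigma^{-2}e^{-|t|/2}\int K(u)K(e^{-|t|/d}u)\,du.\tag5$$

Since $K$ is bounded and nonincreasing along rays,

$$e^{-|t|/2}\le\rho(t)\le Ce^{-|t|/2}.\tag6$$

Hence $Z$ has continuous paths. It also has a continuous spectral density that is positive at zero and has a finite absolute moment of order $1/2$. Define

$$\pi(T,\ell)=P\Big\{\max_{0\le t\le T}Z(t)<\ell\Big\},\qquad\theta(\ell)=-\lim_{T\to\infty}T^{-1}\log\pi(T,\ell).$$

For processes with such a spectral density, Feldheim, Feldheim and Mukherjee (2021, Theorems 1 and 4) show that $\theta(\ell)$ exists in $(0,\infty)$ for every real $\ell$ and is continuous in $\ell$. The number $\theta=\theta(0)$ is the *persistence exponent*. Set

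$$\gamma=\frac{4(1+\theta)}{d+4}.$$

**Theorem 2.1 (Existence of a zero-error bandwidth)** *Let $f$ be bounded and twice continuously differentiable near $x$, with $f(x)>0$. The probability that there is no zero-error bandwidth at $x$ is at most*

$$n^{-4\theta/(d+4)+o(1)},$$

*with equality if $x$ is a negative-bias point. If the bias is positive for some $h$, the probability is at most $e^{-cn}$.*

**Theorem 2.2 (Error of the best bandwidth)** *Under the same conditions, for every $p>0$,*

$$E\,D_n(x)^p\le n^{-(2p+4\theta)/(d+4)+o(1)}.$$

*If the infimum in (4) is restricted to $h>n^{-1/(d+4)}/R_n$, where $R_n\to\infty$ and $R_n^d\le n^{4/(d+4)}$, the bound becomes*

$$n^{-2p/(d+4)}R_n^{-d\theta+o(1)}.$$

*Both bounds hold with equality at a negative-bias point. In particular, $E\,D_n(x)^2=n^{-\gamma+o(1)}$ there.*

**Proof:** Both theorems are proved in the Appendix.

**Remark 1.** The exponent has a simple explanation. The bias is smaller than the noise while $nh^d$ lies between $1$ and $N=n^{4/(d+4)}$. Over this range the standardized error resembles $Z(\log nh^d)$, so it stays negative with probability about $N^{-\theta}$. When it does, the squared error is about $N^{-1}$.

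**Remark 2.** The gain does not require nearly empty windows. By the second bound, it accumulates steadily as the search extends below the classical bandwidth.

**Theorem 2.3 (A limit for every density)** *Let $f$ be twice continuously differentiable and tend to zero at infinity. Then its negative-bias points have positive Lebesgue measure. Consequently, every bandwidth function $\hat h(x)$, depending measurably on the data and in any way on $f$, satisfies*

$$\operatorname{MISE}=E\int\{\hat f(x|\hat h(x))-f(x)\}^2dx\ge n^{-\gamma-o(1)}.$$

**Proof:** Write $f_x(u)=\{f(x+u)+f(x-u)\}/2$. Suppose first that $f_x(u)\le f(x)$ for all $u$ and that $\nabla^2f(x)$ is negative definite. The bias is $\int K(u)\{f_x(hu)-f(x)\}\,du$. Its integrand is nonpositive, and is at most $-ch^2|u|^2K(u)$ when $h|u|$ is small. This gives (2) on any bounded range of $h$. For large $h$, (2) follows from $E\hat f(x|h)\le Ch^{-d}$.

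To find such points we use the contact-set argument of Alexandrov, Bakelman and Pucci. Let $f^*=\max f$, and choose $r$ so that $f(y)\le f^*/2$ for $|y|\ge r$. For $|z|<f^*/(12r)$, let $x$ maximize $f(y)-z\cdot y$ over $|y|\le3r$. Then $f(x)>f^*/2$, so $|x|<r$ and $\nabla f(x)=z$. Maximality gives $f_x(u)\le f(x)$ for $|u|\le2r$. For $|u|>2r$, both of $f(x\pm u)$ are at most $f^*/2$.

Thus $\nabla f$ maps the compact set

$$\Omega=\{x:f(x)\ge f^*/2,\ f_x(u)\le f(x)\text{ for all }u\}$$

onto a set containing a ball. By the area formula, $\int_\Omega|\det\nabla^2f|>0$. The Hessian is negative semidefinite on $\Omega$, so it is negative definite on a subset of positive measure. On that subset, $n^{\gamma+\epsilon}E\,D_n(x)^2\to\infty$ for every $\epsilon>0$. Fatou's lemma completes the proof. ∎

The limit is specific to a scalar bandwidth, as the next result shows.

**Theorem 2.4 (Separate bandwidths)** *Let $d\ge2$, assume the conditions of Theorem 2.1, and allow a separate bandwidth in each coordinate. For large $n$, the probability that no choice of these bandwidths gives zero error at $x$ is at most $\exp\{-c(\log n)^d\}$.*

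**Proof:** Deferred to the Appendix.

## 3. CHOOSING THE BANDWIDTH FROM THE DATA

A zero-error bandwidth depends on $f(x)$, but (3) can be applied with an estimate in its place. Matching a kernel estimate to a more accurate pilot is the idea behind Devroye's (1989) double kernel method, and we use it pointwise. Let $\tilde f$ be any estimator, put $\zeta=e^{-n-|x|}$, and define

$$\hat h(x)=h_\tau,\qquad\tau=\min\big[\max\{\tilde f(x),\zeta\},\ (1-\zeta)M_n(x)\big].\tag7$$

The only role of $\zeta$ is to keep $\tau$ strictly between $0$ and $M_n(x)$. The suprema involved can be taken over rational $h$, so $\hat h(x)$ is a measurable function of $x$ and the data.

**Theorem 3.5 (Matching a pilot)** *For every sample and every $x$,*

$$|\hat f(x|\hat h(x))-f(x)|\le\max\{|\tilde f(x)-f(x)|,\ D_n(x)\}+\zeta\{1+f(x)\}.$$

**Proof:** By (3), the estimate equals $\tau$. Clearly $\tau-f\le|\tilde f-f|+\zeta$. Since $M_n\ge f-D_n$, we also have $f-\tau\le\max(f-\tilde f,\ D_n+\zeta f)$. ∎

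Let $\Sigma(s,L)$ be the class of densities whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $r_n$ be the minimax MSE at a fixed point $x$ over this class, taken over all estimators. It is classical that $r_n\asymp n^{-2s/(2s+d)}$ (Stone, 1980).

**Theorem 3.6 (Minimax rate of bandwidth selection)** *For $s>2$ and $L>0$, with the infimum taken over all data-based bandwidths,*

$$\inf_{\hat h}\sup_{f\in\Sigma(s,L)}E\{\hat f(x|\hat h)-f(x)\}^2=n^{-\min\{2s/(2s+d),\ \gamma\}+o(1)}.$$

*If $2s/(2s+d)<\gamma$, the left side is $\{1+o(1)\}r_n$, so the minimax constant is attained as well.*

**Proof:** The left side is at least $r_n$. The class contains a normal density of large variance centered at $x$. By the first step in the proof of Theorem 2.3, $x$ is a negative-bias point of that density. Theorem 2.2 then gives the lower bound $n^{-\gamma-o(1)}$.

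The upper bound must be uniform as $f(x)\to0$. We use the familiar fact that a smooth nonnegative function is flat where it is small (see Patschkowski and Rohde, 2016). If $f(x)=0$ then $D_n(x)=0$, so assume $f(x)>0$. Put $s'=\min(s,4)$ and $u_0=f(x)^{1/s'}$. Odd terms cancel in the Taylor expansion of $f_x$, so

$$\big|f_x(u)-f(x)-\tfrac12u^T\nabla^2f(x)u\big|\le C|u|^{s'}.$$

Taking $|u|=u_0$ and using $f_x\ge0$ shows that the eigenvalues of $\nabla^2f(x)$ are at least $-Cf(x)/u_0^2$. Hence

$$f_x(u)\ge f(x)(1-C|u|^2/u_0^2)$$

for $|u|\le u_0$. With $C\ge1$ this is trivially true for larger $u$. Lemma A.3, together with $D_n(x)\le f(x)$, now gives for every $\gamma'\in[0,\gamma)$

$$E\,D_n(x)^2\le Cf(x)^{2-\gamma'(1+d/s')}\,n^{-\gamma'},\tag8$$

uniformly in $x$ and in $f\in\Sigma(s,L)$.

The power of $f(x)$ is nonnegative when $\gamma'\le2s'/(s'+d)$. For $s\le4$ this threshold exceeds $2s/(2s+d)$. For $s>4$ it equals $8/(d+4)$, which exceeds $\gamma$ because $\theta\le1/2$ (Theorem 4.8). In both cases

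$$\sup_{f\in\Sigma(s,L)}E\,D_n(x)^2\le n^{-\gamma+o(1)}+o(r_n).$$

Now apply Theorem 3.5 to a pilot whose maximum risk is $\{1+o(1)\}r_n$. ∎

**Theorem 3.7 (Integrated error)** *Let $f\in\Sigma(4,L)$ and $\int\sqrt f<\infty$. The rule (7) satisfies*

$$\operatorname{MISE}[\hat f(\cdot|\hat h)]\le\{1+o(1)\}\operatorname{MISE}[\tilde f]+n^{-\gamma+o(1)}.$$

*If the pilot has MISE $O(n^{-\gamma})$, the left side is therefore exactly $n^{-\gamma+o(1)}$.*

**Proof:** With $s'=4$ and $\gamma'<\gamma\le6/(d+4)$, the right side of (8) is at most $C\sqrt{f(x)}\,n^{-\gamma'}$. Integrate and use Theorem 3.5. The last statement follows from Theorem 2.3, since a Lipschitz density tends to zero at infinity. ∎

**Remark.** The rule (7) involves $s$ only through the pilot. An adaptive pilot therefore gives an adaptive bandwidth, down to the level $n^{-\gamma+o(1)}$.

## 4. COMPARISON OF KERNELS

In the classical theory, the choice among nonnegative kernels affects only a constant. Here it affects the rate. Note that rescaling $K$ does not change $\theta$.

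**Theorem 4.8 (Values of $\theta$)**

*(a) Every kernel has $\theta\le1/2$, with equality for uniform kernels.*

*(b) If $K(u)\propto(1-|u|^d)_+$, then $\theta=1/4$.*

*(c) If $K(u)\propto\exp(-|u|^d)$, then $\theta=3/16$.*

*(d) Every log-concave kernel has $\theta\ge3/(16\sqrt d)$.*

*(e) The Epanechnikov kernel on the line has $\theta\ge\frac14\sqrt{125/117}>\frac14$.*

**Proof:** By Slepian's (1962) inequality, increasing the correlation function cannot increase $\theta$. Also, replacing $\rho(t)$ by $\rho(\beta t)$ multiplies $\theta$ by $\beta$. Let $B$ denote Brownian motion.

(a) A uniform kernel has $\rho(t)=e^{-|t|/2}$. This is the correlation of $e^{-t/2}B(e^t)$, whose exponent is $1/2$ by the arcsine law. Now use (6).

(b) Formula (5) gives $\rho(t)=\frac32e^{-|t|/2}-\frac12e^{-3|t|/2}$. This is the correlation of $\sqrt3\,e^{-3t/2}I(e^t)$, where $I(u)=\int_0^uB$. It is known that

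$$P\Big\{\max_{[0,u]}I\le1\Big\}=u^{-1/4+o(1)}$$

(Goldman, 1971; Sinai, 1992). By Slepian's inequality this probability is at least $c\,\pi(\log u,0)$, so $\theta\ge1/4$. For every $\ell>0$ it is at most $\pi(\log u-C_\ell,\ell)$, so $\theta(\ell)\le1/4$. Let $\ell\to0$.

(c) Here $\rho(t)=\operatorname{sech}(t/2)$. This is the correlation of the power series $\sum a_jz^j$ with independent standard normal coefficients, evaluated at $z=\tanh(t/2)$. FitzGerald, Tribe and Zaboronski (2022) prove that the probability that this series has no zero in $[-1+2\epsilon,1-2\epsilon]$ is asymptotic to $c\,\epsilon^{3/8}$. The exponent was found independently by Poplavskyi and Schehr (2018). The corresponding $t$-interval has length $2\log(1/\epsilon)+o(1)$, so $\theta=3/16$.

(d) Log-concavity gives $K(u)K(bu)\le K\{(1+b)u/2\}^2$. Hence

$$\rho(t)\le\operatorname{sech}^d\{t/(2d)\}\le\operatorname{sech}\{t/(2\sqrt d)\},$$

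where the second inequality holds because $\log\cosh\sqrt z$ is concave and vanishes at zero. Now use (c).

(e) Here $\rho(t)=\frac54e^{-|t|/2}-\frac14e^{-5|t|/2}$. Compare this process with the one in (b), run at speed $\beta=\sqrt{125/117}$. Rescale the amplitudes, which does not affect $\theta$, so that both spectral densities equal one at frequency $\omega=0$. With $z=4\omega^2$, the densities are respectively

$$\Big(1+\tfrac{26}{25}z+\tfrac1{25}z^2\Big)^{-1}\quad\text{and}\quad\Big(1+\tfrac{26}{25}z+\big(\tfrac{39}{125}\big)^2z^2\Big)^{-1}.$$

The first is the second plus a nonnegative continuous density that vanishes at zero and is $O(\omega^{-4})$ at infinity. By Feldheim, Feldheim and Mukherjee (2021, Theorem 3), adding such a density cannot decrease the exponent. Thus $\theta\ge\beta/4$. ∎

When $\gamma<1$, Theorem 3.6 shows that bandwidth selection attains the minimax rate for $s<s^*=\gamma d/(2-2\gamma)$ and misses it for $s>s^*$. Table 1 lists the values.

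| $d$ | Kernel | Classical exponent | $\gamma$ | $s^*$ |
|---|---|---|---|---|
| 1 | uniform | 4/5 | 6/5 | $\infty$ |
| 1 | Epanechnikov | 4/5 | $>1$ | $\infty$ |
| 1 | triangular | 4/5 | 1 | $\infty$ |
| 1 | normal | 4/5 | $\ge19/20$ | $\ge19/2$ |
| 1 | Laplace | 4/5 | 19/20 | 19/2 |
| 2 | uniform | 2/3 | 1 | $\infty$ |
| 2 | radial Epanechnikov | 2/3 | 5/6 | 5 |
| 2 | normal | 2/3 | 19/24 | 19/5 |
| $\ge3$ | uniform | $4/(d+4)$ | $6/(d+4)$ | $3d/(d-2)$ |

Table 1: The limit of local bandwidth selection for standard kernels.

**Remark.** For the normal kernel, $d\theta/2$ is the persistence exponent of the heat equation with white-noise initial data (Majumdar et al., 1996; Derrida, Hakim and Zeitak, 1996). The simulations of Newman and Loinaz (2001) suggest $\gamma\approx0.993$ for $d=1$, just short of the parametric rate. We have not proved that $\gamma<1$ in this case.

## 5. AN EXAMPLE

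Let $f$ and $K$ be standard bivariate normal. Zero-bias bandwidths exist for $|x|^2>2$, while the disc $|x|^2<2$ consists of negative-bias points. The best nonrandom bandwidth function therefore has MISE of order $n^{-2/3}$, even though it is chosen with knowledge of $f$.

At each point of the disc, a zero-error bandwidth nevertheless exists except with probability $n^{-1/8+o(1)}$. A fourth-order kernel estimator has MISE $O(n^{-4/5})$, and $4/5>19/24$. With that pilot, the rule (7) has

$$\operatorname{MISE}=n^{-19/24+o(1)}.$$

By Theorem 2.3, a rule that sees both the sample and $f$ cannot improve this exponent.

On the line, take $N(\mu,1)$ data, the Epanechnikov kernel, and the parametric pilot $\phi(x-\bar X)$. Since $\gamma>1$, Theorem 3.7 shows that the estimator (1) has MISE at most $\{1+o(1)\}/(4\sqrt\pi\,n)$, the same as maximum likelihood.

## 6. DISCUSSION

Sain and Scott sought a data-based bandwidth that gives a nonnegative kernel a higher-order rate in convex regions. Such bandwidths exist, and convexity is not needed. What limits them is the small probability that the estimate lies below the truth at every scale. This probability depends on how strongly the kernel correlates different scales, which is why the uniform kernel is best.

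The rule (7) borrows its accuracy from the pilot, and $\hat h(x)$ need not be smooth in $x$. Its purpose is to show that the lower bounds are sharp, and we make no claim about its small-sample merits. It is also consistent with the result of Devroye and Lugosi (2000), since it matches other estimators rather than an ideal bandwidth that depends on $f$. We have not determined the $n^{o(1)}$ factors, and our proofs do not cover signed kernels.

## APPENDIX

Transferring a Gaussian persistence exponent to non-Gaussian sums by working in blocks of logarithmic time goes back to Dembo, Poonen, Shao and Zeitouni (2002), who treated random polynomials. The version below relies on the positivity of the kernel.

**Reduction to a Poisson process.** Fix $x$ with $f(x)>0$. Let $Y_i=\pm\{nf(x)\}^{1/d}(X_i-x)$, with independent random signs. Put $v=nf(x)h^d$ and $S(v)=\sum_iK(Y_i/v^{1/d})$. Since $K$ is even,

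$$\hat f(x|h)/f(x)=S(v)/v.$$

The density of $Y_i$ is $q_n/n$, where $q_n(y)=f_x\big(y/\{nf(x)\}^{1/d}\big)/f(x)$.

For a Poisson process $\Pi$ with bounded integrable intensity $q$, define $S(v)$ in the same way and put $W(g)=\int g\,d\Pi-\int gq$. Then $S(v)-ES(v)=\sigma\sqrt v\,W(k_v)$. Call a functional or event *decreasing* if adding points cannot increase it. We use four standard facts.

**(P1)** For $g\ge0$ and $z>0$, $P\{W(g)\le-z\}\le\exp\{-z^2/(2\int g^2q)\}$. This follows from the Laplace functional and the inequality $e^{-u}-1+u\le u^2/2$ for $u\ge0$.

**(P2)** Decreasing events are positively correlated (Harris's inequality; Last and Penrose, 2018, Theorem 20.4).

**(P3)** A vector $(W(g_1),\dots,W(g_m))$ is asymptotically normal if its covariance matrix converges and $\max_i\|g_i\|_\infty\to0$.

**(P4)** The mean of a nonnegative decreasing functional of $\{Y_1,\dots,Y_n\}$ is at most twice its mean under intensity $q_n$. For $0<\delta\le1$, the probability of a decreasing event is at least its probability under intensity $(1+\delta)q_n$, minus $e^{-n\delta^2/4}$. Both statements follow by conditioning on the number of points. The first uses $P\{\text{Poisson}(n)\le n\}\ge1/2$, and the second uses (P1).

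Inner products and unmarked norms are those of $L^2(\mathbb R^d)$.

**Lemma A.1** *Let $q\le1$ and $\ell>0$. Let $B_1,\dots,B_J$ be disjoint Borel sets, and let each $\mathcal G_j$ be a set of at most $m$ bounded, integrable, nonnegative functions. For $g\in\mathcal G_j$, write $g'=g1_{B_j}$ and $g''=g-g'$. Suppose that*

*(i) $P\{W(g')\le2\ell\text{ for all }g\in\mathcal G_j\}\le\alpha$ for each $j$;*

*(ii) $\max_j\sum_i\langle g_i'',g_j''\rangle\le\eta$ for every choice of $g_1\in\mathcal G_1,\dots,g_J\in\mathcal G_J$.*

*Then, with $\xi=me^{-\ell^2/(2\eta)}$ and any $\lambda\in(0,1)$,*

$$P\Big\{W(g)\le\ell\text{ for all }g\in\bigcup_j\mathcal G_j\Big\}\le(\alpha^{1-\lambda}+\xi^\lambda)^J.$$

**Proof:** Split the event according to the set $I$ of indices $j$ for which the event in (i) fails. By independence on disjoint sets, the piece indexed by $I$ has probability at most $\alpha^{J-|I|}$.

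On that piece, each $j\in I$ has some $g_j\in\mathcal G_j$ with $W(g_j'')<-\ell$. There are at most $m^{|I|}$ choices of these functions, and $\|\sum_{j\in I}g_j''\|^2\le\eta|I|$ for each choice. By (P1), the piece also has probability at most $\xi^{|I|}$. Its probability is therefore at most $\alpha^{(1-\lambda)(J-|I|)}\xi^{\lambda|I|}$. Sum over $I$. ∎

**Lemma A.2** *Suppose that $1\le a<N$ and*

$$1-N^{-1/2-2/d}|y|^2\le q(y)\le1\quad\text{for all }y.\tag9$$

*For every $\epsilon>0$ there is a $C$, depending only on $K$ and $\epsilon$, such that*

$$P\{S(v)\le v\text{ for all }v\in(a,N]\}\le C(a/N)^{\theta-\epsilon}.$$

**Proof:** By (9),

$$v-ES(v)\le C\sqrt v\,(v/N)^{1/2+2/d}.\tag{10}$$

Fix $\lambda\in(0,1/2)$ so small that $\theta'=\theta(4\lambda)-\lambda>0$. We will choose a large integer $T$ and then a large $A$, both depending only on $K$ and $\lambda$. Put

$$G=\lambda T,\qquad\Gamma=\{i/T^2:0\le i<T^3\},\qquad t_j=\log(aA)+(j-1)(T+2G).$$

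Let $J\ge0$ be the number of $j\ge1$ with $t_j+T\le\log(N/A)$. For these $j$, take

$$\mathcal G_j=\{k_{\exp(t_j+t)}:t\in\Gamma\},\qquad B_j=\{y:t_j-G\le d\log|y|<t_j+T+G\}.$$

For large $A$, (10) shows that on the event in question $W(g)\le\lambda$ for all $g\in\bigcup_j\mathcal G_j$. We apply Lemma A.1 with $\ell=\lambda$ and $m=T^3$.

*Condition (ii).* The quantity $\|g''\|^2$ is at most the integral of $K^2/\sigma^2$ over $\{|u|^d<e^{-G}\}\cup\{|u|^d\ge e^G\}$, which is at most $Ce^{-G}$. For $i\ne j$, (6) gives

$$\langle g_i'',g_j''\rangle\le\langle g_i,g_j\rangle\le Ce^{-G|i-j|}.$$

Thus we may take $\eta=Ce^{-G}$, so that $\xi=T^3\exp(-c\lambda^2e^{\lambda T})$.

*Condition (i).* Let $Z'(t)$ be the white-noise integral of $k_{e^t}$ over $\{-G\le d\log|y|<T+G\}$. We have $\|g'\|_\infty\le CA^{-1/2}$, and $1-q\le(e^G/A)^{2/d}$ on $B_j$. By (P3) and scaling, $(W(g'))_{g\in\mathcal G_j}$ converges in distribution to $(Z'(t))_{t\in\Gamma}$ as $A\to\infty$, along any sequence of admissible $(a,N,q,j)$. The upper limit of the probability in (i) is therefore at most

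$$P\Big\{\max_\Gamma Z'\le2\lambda\Big\}\le\pi(T,4\lambda)+\xi+T^3P\Big\{\max_{0\le t\le T^{-2}}Z(t)-Z(0)\ge\lambda\Big\}.\tag{11}$$

Here we used $\operatorname{Var}\{Z(t)-Z'(t)\}\le\eta$.

By (6), $E\{Z(t)-Z(t')\}^2\le|t-t'|$. The Sudakov–Fernique and Borell inequalities then bound the last probability in (11) by $\exp\{-(\lambda T-1)^2/2\}$. For large $T$, the right side of (11) is thus strictly less than $\alpha=e^{-\theta'T}$, and

$$\alpha^{1-\lambda}+\xi^\lambda\le e^{-(1-2\lambda)\theta'T}.$$

Fix such a $T$. Condition (i) then holds for all sufficiently large $A$.

Finally, $(J+1)(1+2\lambda)T\ge\log(N/a)-2\log A$. Lemma A.1 gives the bound $C(a/N)^{\theta'(1-2\lambda)/(1+2\lambda)}$. The exponent tends to $\theta$ as $\lambda\to0$. ∎

**Lemma A.3** *Suppose that $f_x(u)\ge f(x)(1-\kappa|u|^2)$ for all $u$, where $\kappa>0$. Restrict the bandwidths in $M_n$ and $D_n$ to $h>h_1\ge0$, and put*

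$$N=\{nf(x)\kappa^{-d/2}\}^{4/(d+4)},\qquad a=\max\{1,nf(x)h_1^d\}.$$

*If $a<N$, then for all $p,\epsilon>0$,*

$$P\{M_n(x)\le f(x)\}\le C(a/N)^{\theta-\epsilon},\qquad E\,D_n(x)^p\le Cf(x)^pN^{-p/2}(a/N)^{\theta-\epsilon},$$

*where $C$ depends only on $K$, $p$ and $\epsilon$.*

**Proof:** Both quantities are means of decreasing functionals. By (P4) and thinning, we may work with the Poisson intensity $q=\min(q_n,1)$. This intensity satisfies (9), because $\kappa\{nf(x)\}^{-2/d}=N^{-1/2-2/d}$.

Let $\mathcal E$ be the event in Lemma A.2. It contains $\{M_n(x)\le f(x)\}$, which proves the first bound. By (4) and (10),

$$D_n(x)/f(x)\le1_{\mathcal E}\{1-S(N)/N\}_+\le C\,1_{\mathcal E}\,N^{-1/2}\big[1+\{-W(k_N)\}_+\big].$$

By (P1), every moment of the term in square brackets is bounded. Hölder's inequality, with the exponent on $P(\mathcal E)$ close to one, gives the second bound. ∎

**Lemma A.4** *Let $q\le Q$, fix $T$, and put $U_w(t)=W(k_{we^t})$ for $0\le t\le T$.*

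*(a) For $w\ge1$, $E\sup_t|U_w(t)|$ is bounded by a constant depending only on $K$, $Q$ and $T$.*

*(b) If $w\to\infty$ and $q$ varies so that $q(w^{1/d}y)\to1$ for every $y$, then $\sup_tU_w(t)$ converges in distribution to $\max_{[0,T]}Z$.*

**Proof:** Put $V(r)=w^{-1/2}\{S(wr)-ES(wr)\}$ for $1\le r\le e^T+1$, so that $U_w(t)=V(e^t)/(\sigma e^{t/2})$. For $r<r'$ we have $V(r')-V(r)=w^{-1/2}W(g)$, where $0\le g\le\|K\|_\infty$ and $\int g=w(r'-r)$. Since $EW(g)^4=3(\int g^2q)^2+\int g^4q$,

$$E\{V(r')-V(r)\}^4\le C(r'-r)^2\quad\text{when }r'-r\ge1/w.$$

The linear interpolant $\bar V$ of $V$ on a grid of mesh $1/w$ satisfies this bound for all $r$ and $r'$. Also $EV(1)^2\le C$. By Kolmogorov's criterion, the processes $\bar V$ are tight and $E\sup|\bar V|\le C$.

The function $S$ is nondecreasing, and $ES$ is Lipschitz with constant $Q$. Hence $\sup|V-\bar V|$ is at most $Qw^{-1/2}$ plus the largest absolute increment of $V$ between adjacent grid points. Its $L^4$ norm is therefore at most $Cw^{-1/4}$. This proves (a). For (b) it remains to check the finite-dimensional distributions, which converge by (P3) and dominated convergence. ∎

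**Lemma A.5** *Let $f$ be bounded and continuous at a negative-bias point $x$. Put $N=n^{4/(d+4)}$ and $\delta=N^{-1/2}$. For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$ and all $a\in[0,N]$, the sample satisfies*

$$P\{S(v)\le(1-\delta)v\text{ for all }v>a\}\ge c\{\max(a,1)/N\}^{\theta+\epsilon}.$$

**Proof:** Since $n\delta^2=n^{d/(d+4)}$, the error term in (P4) is negligible. We may therefore work with the Poisson intensity $q=(1+\delta)q_n$. It is bounded uniformly in $n$, and $q(w^{1/d}y)\to1$ for each $y$, uniformly in $w\le N$. By (2),

$$ES(v)\le(1+\delta)\{1-b(v)\}v,\qquad b(v)=c\min\{\delta(v/N)^{2/d},1\}.$$

Thus $S(v)\le(1-\delta)v$ holds whenever

$$\sigma W(k_v)\le\sqrt v\,\{b(v)-2\delta\}.\tag{12}$$

Choose $\lambda>0$ with $\theta(-\lambda)<\theta+\epsilon$, and then $T$ with $\frac12\pi(T,-\lambda)\ge e^{-(\theta+\epsilon)T}$. We treat four ranges of $v$, taking first $A$ and then $n$ sufficiently large.

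*Range $v\ge AN$.* Here $b(v)\ge4\delta$, so (12) holds if $\sigma W(k_v)\le2\sqrt{v/N}$. Apply Lemma A.4(a) and Markov's inequality on each interval $[2^jAN,2^{j+1}AN]$. The probability of failure somewhere in this range is at most $C\sum_{j\ge0}(2^jA)^{-1/2}\le1/2$.

*Range $N/A\le v\le AN$.* It suffices that $W(k_v)<-2\sqrt A/\sigma$ throughout. By Lemma A.4(b), the lower limit of this probability is at least $\pi(2\log A,-2\sqrt A/\sigma)$. This is positive because $\theta(\ell)$ is finite for every $\ell$.

*Range $\max(a,A)\le v\le N/A$.* If $2A^{-1/2}\le\sigma\lambda$, it suffices that $W(k_v)<-\lambda$ throughout. Cover the range by at most $1+T^{-1}\log\{N/\max(a,1)\}$ intervals $[w,we^T]$ with $A\le w\le N$. Lemma A.4(b), applied along arbitrary sequences, shows that for large $A$ and $n$ every such interval has

$$P\{\sup U_w<-\lambda\}\ge\tfrac12\pi(T,-\lambda)\ge e^{-(\theta+\epsilon)T}.$$

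*Range $0<v\le A$.* The tail bound on $K$ gives $S(v)/v\le CA^{3/d}\sum_{y\in\Pi}|y|^{-d-3}$. Choose $r$ so large that the points with $|y|>r$ contribute at most $1/4$ to the mean of the right side. With probability at least $\frac12e^{-Cr^d}$, there are no points with $|y|\le r$ and the remaining points contribute at most $1/2$. In that case $S(v)\le v/2$ throughout the range.

All of these events are decreasing, so by (P2) their intersection has probability at least the product of their probabilities. That product is at least $c\{\max(a,1)/N\}^{\theta+\epsilon}$. ∎

**Proof of Theorems 2.1 and 2.2:** Since $f$ is nonnegative and twice continuously differentiable near $x$, Lemma A.3 applies with a fixed $\kappa$ and $N\asymp n^{4/(d+4)}$. If there is no zero-error bandwidth, then $M_n(x)\le f(x)$ by (3). Taking $h_1=0$ gives the unrestricted upper bounds. Taking $h_1=n^{-1/(d+4)}/R_n$ gives $a/N\asymp R_n^{-d}$, and hence the restricted upper bound.

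At a negative-bias point, apply Lemma A.5 with $a=nf(x)h_1^d$. On its event there is no zero-error bandwidth above $h_1$, and $D_n(x)\ge f(x)n^{-2/(d+4)}$. This gives the matching lower bounds.

Finally, if the bias is positive at some $h$, Hoeffding's inequality gives $P\{\hat f(x|h)\le f(x)\}\le e^{-cn}$. ∎

**Proof of Theorem 2.4:** Property (3) applies when all $d$ bandwidths are multiplied by a common factor. If no choice gives zero error, the estimate is therefore at most $f(x)$ for every choice. This event is decreasing. As in Lemma A.3, we may pass to a Poisson intensity satisfying (9), with $N\asymp n^{4/(d+4)}$.

For $\nu\in\mathbb R^d$, put

$$g_\nu(y)=\sigma^{-1}e^{-\sum_i\nu_i/2}K(e^{-\nu_1}y_1,\dots,e^{-\nu_d}y_d).$$

Fix a large $G$, and let $\nu$ range over the points of $(2G\mathbb Z)^d$ in the cube $[(\log N)/(3d),(\log N)/(2d)]^d$. There are $J\ge c(\log n)^d$ such points. On our event, for large $n$,

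$$W(g_\nu)\le\int g_\nu(1-q)\le CN^{-1/4}\le1.$$

Apply Lemma A.1 with $\ell=m=1$, $\lambda=1/2$, and the disjoint sets

$$B_\nu=\{y:\nu_i-G\le\log|y_i|<\nu_i+G\text{ for all }i\}.$$

The bound $K(u)\le C\prod_i(1+|u_i|)^{-1-3/d}$ gives

$$\|g_\nu''\|^2\le Ce^{-G},\qquad\langle g_\nu,g_{\nu'}\rangle\le C\exp\Big(-\sum_i|\nu_i-\nu_i'|/2\Big).$$

So (ii) holds with $\eta=Ce^{-G}$. By (P3), $W(g_\nu')$ is asymptotically normal, uniformly in $\nu$, with variance at least $1-Ce^{-G}$. Thus (i) holds with $\alpha=0.98$ when $G$ and then $n$ are large. For large $G$ we also have $\alpha^{1/2}+\xi^{1/2}<1$, and the resulting bound is $e^{-cJ}$. ∎
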